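\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fone}{\mathcal{F}_Z}
\newcommand{\Ftwo}{\mathcal{F}_{Z,NL}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Identifiability of Analytic Nonlinear Networks with Cycles in Continuous Time from Full Excitations and Linearly Many Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

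\begin{abstract}
We study continuous-time networks in which every node can be excited and each of the $m$ edges carries an unknown analytic function that vanishes at zero and is not linear. For directed acyclic graphs (DAGs), Anantharaman, Vizuete, Hendrickx and Mauroy proved that a continuum of experiments observed at the sinks determines all these functions. We allow cycles and self-loops, and we replace the continuum by $O(m)$ noise-free experiments, each starting at rest and arbitrarily short. A digraph is identifiable exactly when every node with an incoming edge has a path to a measured node. Under this condition, any given network on a DAG is identified by almost every choice of $m$ constant inputs. On a general digraph, it suffices to pair each of these inputs with a generic ramp. With three times as many inputs, one explicit choice works for all networks at once. No dictionary, degree bound or genericity is assumed for the edge functions. Finally, we show that some graphs require a number of steps or ramps linear in $m$. On every DAG measured only at its unique sink, $m$ is the exact number of smooth inputs needed to determine the Taylor coefficients of each order $N$ from $N+O(1)$ output derivatives.
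\end{abstract}

\section{Introduction}\label{sec:introduction}

A model of a networked system consists of a graph and of the local laws attached to its edges. These laws usually have to be inferred from signals recorded at a few nodes. Before any estimation method is chosen, one needs to know where the sensors must be placed for the laws to be uniquely determined, and how many experiments must be run. For linear networks, the placement of sensors has been analyzed in terms of paths in the graph \cite{hendrickx2019}. For nonlinear networks in discrete time with all the nodes excited, Vizuete and Hendrickx showed that it is enough to measure the sinks of a directed acyclic graph (DAG) \cite{vizuete2023,vizuete2024full}. For additively separable edge functions they also treated cycles, for which one node is needed in each sink of the condensation digraph \cite{vizuete2024full}.

The continuous-time problem was considered by Anantharaman, Vizuete, Hendrickx and Mauroy \cite{source}. Their main result \cite[Theorem~2]{source} states that a fully excited DAG, whose edge functions are analytic, not linear and zero at the origin, is identifiable if and only if its sinks are measured. The data can be either the responses from rest to all constant inputs, or the free responses from all initial conditions. Cycles and loops are left there as an open problem. Moreover, both kinds of data involve infinitely many experiments. The algorithms in \cite{source} use finitely many, but they assume a known finite dictionary, and their number of experiments grows with its size.

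General bounds on the number of experiments are known for models with $r$ real parameters. Sontag showed that $2r+1$ random experiments distinguish all distinguishable parameters of an analytic model \cite{sontag2002}. Ovchinnikov, Pillay, Pogudin and Scanlon showed that $r+1$ generic trajectories suffice for a rational model with generic parameters \cite{ovchinnikov2020}. The recovery of dictionary coefficients from a single experiment is studied in \cite{boulle2026}. These counts give no finite bound when the unknowns are arbitrary analytic functions, a setting in which uniqueness itself is delicate \cite{busvelle2003,loman2026}. In another direction, Sussmann proved the existence of universal inputs for a given analytic system \cite{sussmann1979}, and Sontag and Wang showed that a generic smooth input, but no analytic one, is universal for all analytic systems \cite{sontagwang2008}. Such an input is specified by infinitely many numbers. Simple inputs can fail: for bilinear systems, even the family of all steps is insufficient \cite{sontag2009}.

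In this work, we extend the identifiability condition of \cite[Theorem~2]{source} to all digraphs, and we show that a number of steps and ramps linear in the number $m$ of edges is enough. We keep the model, the full excitation, the exact measurements and the class of functions of \cite{source}. The condition on the measured nodes turns out to be the one known in discrete time \cite{vizuete2024full}. Table~\ref{tab:counts} lists the numbers of experiments. They hold for every network of the class, including degenerate ones, and uniqueness is global among analytic networks. If only the nodes and a bound $m$ on the number of edges are known, twice the numbers in the last row also determine the topology. We prove that the linear order cannot be improved in general and that the entry $m$ is sharp. We do not claim that the constants $2$, $3$ and $6$ are optimal.

\begin{table}[t]
\centering
\caption{Numbers of experiments that guarantee identification}
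\label{tab:counts}
\begin{tabular}{|l|c|c|}
\hline
 & Given network, & One design\\
 & almost every design & for all networks\\ \hline
DAG \cite{source} & --- & continuum\\ \hline
DAG (Thm.~\ref{th:dag}) & $m$ & $3m$\\ \hline
Any digraph (Thm.~\ref{th:general}) & $2m$ & $6m$\\ \hline
\end{tabular}
\end{table}

The proofs use two classical tools: the expansion of a response in iterated integrals (see, e.g., \cite{fliess1981}), and the principle that each generic experiment removes one degree of freedom \cite{sontag2002}, which we express through transcendence degrees as in \cite{ovchinnikov2020}. Two new facts make them applicable to infinitely many unknowns. First, the leading part of the difference between the responses of two networks depends on at most $3m$ numbers, however high its order. Second, the terms that form this leading part cannot all cancel.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:chains} describes how a difference between two networks travels to a node. DAGs are treated in Section~\ref{sec:dag} and general digraphs in Section~\ref{sec:general}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusions} lists the questions that remain open.

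\section{Problem formulation}\label{sec:problem}

\subsection{Model class}

Let $\G=(\V,\E)$ be a digraph with $\V=\{1,\ldots,n\}$ and $m=|\E|\ge1$. The pair $(i,j)\in\E$ is an edge from $j$ to $i$, and $\NN_i=\{j:(i,j)\in\E\}$. Cycles and self-loops are allowed. Paths are directed and may have length zero. Following \cite{source}, the states $x_i\in\R$ obey
\begin{equation}\label{eq:model}
\dot x_i=\sum_{j\in\NN_i}f_{i,j}(x_j)+u_i,\qquad i\in\V .
\end{equation}
We call the family $f=(f_{i,j})_{(i,j)\in\E}$ a \emph{network} on $\G$, and we set $f_{i,j}=0$ for $(i,j)\notin\E$. The set of measured nodes is $\M\subseteq\V$, and measurements are exact. The next two assumptions are in force throughout, except that the first is relaxed in Corollary~\ref{cor:topology}.

\begin{assumption}[Known graph]
All the networks under comparison are defined on the same digraph $\G$.
\end{assumption}

\begin{assumption}[Full excitation]
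The input $u=(u_1,\ldots,u_n)^T$ can be any locally integrable function.
\end{assumption}

\begin{definition}[Classes of functions \cite{source}]
The class $\Fone$ consists of the real analytic functions on $\R$ that vanish at $0$. The class $\Ftwo$ consists of those that are not linear. A network is in a class if all its edge functions are.
\end{definition}

We allow the zero function on an edge of a network in $\Fone$. For these classes, \eqref{eq:model} has a unique maximal solution, which may escape in finite time if there are cycles.

\subsection{Identifiability}

Let $F_i$ be the map that sends an initial condition and an input to the trajectory $x_i$. Objects associated with a second network $\tilde f$ carry a tilde. We write $F_i=\tilde F_i$ if, for every common initial condition and input, $x_i=\tilde x_i$ as long as both solutions exist.

\begin{definition}[Identifiability \cite{source}]
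The digraph $\G$ is identifiable in a class $\F$ if any two networks in $\F$ with $F_i=\tilde F_i$ for all $i\in\M$ are equal.
\end{definition}

The relevant condition on the measured nodes is:
\begin{itemize}
\item[(R)] every node with an incoming edge has a path to a node of $\M$.
\end{itemize}
For a weakly connected digraph, (R) says that $\M$ meets every strongly connected component that has no outgoing edge. For a weakly connected DAG, it says that all the sinks are measured.

Knowing $F_i$ means knowing the outcome of every experiment. We will use much less.

\begin{definition}[Design]
A design is a finite list of inputs, each applied from $x(0)=0$. Two networks \emph{agree} at a node $i$ if, for each input of the design, $x_i=\tilde x_i$ on some interval $[0,T]$ with $T>0$. The design \emph{identifies} $f$ if no other network in $\Fone$ agrees with $f$ at all the measured nodes.
\end{definition}

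Our inputs are steps $u=a$ and ramps $u=a+2bt$, with $a,b\in\R^n$. Let $\Q(f)$ be the countable field generated by the Taylor coefficients at $0$ of all the $f_{i,j}$.

\begin{definition}[Admissible vectors]\label{def:admissible}
The vectors $\theta^{1},\ldots,\theta^{K}\in\R^N$ are admissible for $f$ if one of the following holds:
\begin{itemize}
\item[(A1)] $K\ge m$, and their $KN$ entries are algebraically independent over $\Q(f)$;
\item[(A2)] $K\ge 3m$, and their $KN$ entries are algebraically independent over $\Q$.
\end{itemize}
\end{definition}

Each independence condition excludes the zeros of countably many nonzero polynomials, so it holds for Lebesgue almost every choice. Condition (A2) does not involve $f$ and can be met explicitly. By the Lindemann--Weierstrass theorem \cite[Ch.~1]{baker1975}, the exponentials of algebraic numbers that are linearly independent over $\Q$ are algebraically independent. One can therefore take the entries $\varepsilon e^{\sqrt p}$, where $p$ runs through distinct primes and $\varepsilon>0$ is an arbitrarily small rational number.

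\section{Propagation of a difference between networks}\label{sec:chains}

Fix two networks $f$ and $\tilde f$ in $\Fone$. Let $e_1,\ldots,e_n$ be the canonical basis of $\R^n$. The column $f_j=(f_{1,j},\ldots,f_{n,j})^T$ takes its values in
$$
S_j=\operatorname{span}\{e_i:(i,j)\in\E\},\qquad \sum_j\dim S_j=m .
$$
Let $A=(f_{i,j}'(0))_{i,j}$, and define $g_{j,k},d_{j,k}\in S_j$ by the Taylor expansions
\begin{align*}
f_j'(z)&=Ae_j+\sum_{k\ge1}g_{j,k}z^k,\\
f_j(z)-\tilde f_j(z)&=\sum_{k\ge1}d_{j,k}z^k .
\end{align*}
For a common initial condition and input, the difference $\delta=x-\tilde x$ satisfies $\delta(0)=0$ and
\begin{equation}\label{eq:delta}
\dot\delta=A\delta+\sum_j G_j(t)\,\delta_j+\sum_j(f_j-\tilde f_j)(\tilde x_j),
\end{equation}
where
$$
G_j(t)=\int_0^1\bigl[f_j'\bigl(sx_j(t)+(1-s)\tilde x_j(t)\bigr)-Ae_j\bigr]\,ds .
$$
Thus a difference is created by a vector $d_{j,k}$ and is then transported by $A$ and by the vectors $g_{j,k}$. Linear contributions of parallel paths may cancel. We therefore group them into powers of $A$ and keep only the products that survive.

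\begin{definition}[Chain]
A chain ending at $i$ is a sequence $\gamma$ of \emph{links} $(j_\ell,k_\ell,r_\ell)$, $\ell=0,\ldots,L$, where $L\ge0$, $j_\ell\in\V$ and $k_\ell,r_\ell\ge1$ are integers, such that, with $j_{L+1}=i$,
\begin{equation}\label{eq:coefficient}
c(\gamma)=\bigl(e_{j_1}^TA^{r_0-1}d_{j_0,k_0}\bigr)
\prod_{\ell=1}^{L}\bigl(e_{j_{\ell+1}}^TA^{r_\ell-1}g_{j_\ell,k_\ell}\bigr)
\end{equation}
is nonzero. Its \emph{weight} is $w(\gamma)=\sum_{\ell=0}^L(k_\ell+r_\ell)$, and its \emph{monomial} is $a^\gamma=\prod_{\ell=0}^La_{j_\ell}^{k_\ell}$. We denote by $\nu_i$ the least weight of a chain ending at $i$, with $\nu_i=\infty$ if there is none. A chain ending at $i$ is \emph{minimal} if its weight is $\nu_i$, and $\Gamma_i$ is the finite set of these chains.
\end{definition}

For $1\le\ell\le L+1$, the first $\ell$ links of $\gamma$ form a chain ending at $j_\ell$. We call it a \emph{head} of $\gamma$, and we call the remaining links the corresponding \emph{tail}. Replacing a head by another chain with the same end produces a chain ending at $i$. Hence the heads of a minimal chain are minimal, that is,
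\begin{equation}\label{eq:tight}
\begin{aligned}
k_0+r_0&=\nu_{j_1},\\
\nu_{j_\ell}+k_\ell+r_\ell&=\nu_{j_{\ell+1}},\qquad 1\le\ell\le L .
\end{aligned}
\end{equation}

For a function in $\Ftwo$, consider the least degree $\ge2$ that occurs in its Taylor series at $0$. Let $\omega$ be an integer that bounds these degrees over all the nonlinear edges of $f$.

\begin{proposition}[Chains and measurements]\label{prop:chains}
Let $f$ and $\tilde f$ be networks in $\Fone$.
\begin{enumerate}
\item If $\nu_i=\infty$, then $F_i=\tilde F_i$.
\item Suppose that $z^k$ has a nonzero coefficient in $f_{h,j}-\tilde f_{h,j}$, and that there is a path from $h$ to $i$ along which the functions of $f$ are in $\Ftwo$. Then
$$
\nu_i\le k+1+(n-1)\omega .
$$
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $W$ be the space of vectors $v$ such that $e_h^TA^rv=0$ for all $r\ge0$ and all $h$ with $\nu_h=\infty$. It is invariant under $A$. It contains every $d_{j,k}$, and every $g_{j,k}$ with $\nu_j<\infty$, since otherwise some chain would end at a node $h$ with $\nu_h=\infty$. By analyticity, $f_j-\tilde f_j$ maps all of $\R$ into $W$, and so does $f_j'-Ae_j$ when $\nu_j<\infty$. When $\nu_j=\infty$, every $v\in W$ has $v_j=0$. Therefore \eqref{eq:delta} is a linear equation whose matrix leaves $W$ invariant and whose forcing term lies in $W$. Its solution stays in $W$, so $\delta_i=0$.

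2) The link $(j,k,1)$ is a chain ending at $h$, so $\nu_h\le k+1$. If $f_{h',h}\in\Ftwo$, then $e_{h'}^Tg_{h,k'}\ne0$ for some $k'\le\omega-1$. Appending the link $(h,k',1)$ gives $\nu_{h'}\le\nu_h+\omega$. We repeat this along the path, which has at most $n-1$ edges.
\end{proof}

It remains to detect, with few experiments, that $\nu_i$ is finite. Let $I$ denote integration from $0$ to $t$, and let $\xi_j=a_jt+b_jt^2$. For a chain $\gamma$, set
\begin{equation}\label{eq:J}
J_\gamma=I^{r_L}\Bigl[\xi_{j_L}^{k_L}\cdots I^{r_1}\bigl[\xi_{j_1}^{k_1}\,I^{r_0}[\xi_{j_0}^{k_0}]\bigr]\cdots\Bigr].
\end{equation}
This is a polynomial in $(t,a,b)$ with rational coefficients. Its lowest term in $t$ is $\pi_\gamma a^\gamma t^{w(\gamma)}$, where $\pi_\gamma>0$ is rational, and the coefficient of $t^{w(\gamma)+1}$ vanishes at $b=0$. When $\nu_i<\infty$, we define the polynomials $P_i$ and $Q_i$ by
\begin{equation}\label{eq:PQ}
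\sum_{\gamma\in\Gamma_i}c(\gamma)J_\gamma
=P_i(a)t^{\nu_i}+Q_i(a,b)t^{\nu_i+1}+O(t^{\nu_i+2}).
\end{equation}
Thus $P_i(a)=\sum_{\gamma\in\Gamma_i}c(\gamma)\pi_\gamma a^\gamma$ and $Q_i(a,0)=0$.

\begin{lemma}[First terms of the response]\label{lemma:expansion}
If $\nu_i<\infty$, $x(0)=\tilde x(0)=0$ and $u=a+2bt$, then
$$
\delta_i(t)=P_i(a)t^{\nu_i}+\bigl(Q_i(a,b)+R_i(a)\bigr)t^{\nu_i+1}+O(t^{\nu_i+2}),
$$
where $R_i(a)$ does not depend on $b$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Identifiability of directed acyclic graphs}\label{sec:dag}

In a DAG, finitely many steps carry all the information that a sensor can provide, even if some edges are linear.

\begin{theorem}[Directed acyclic graphs]\label{th:dag}
Let $\G$ be a DAG with $m$ edges, let $f$ be a network in $\Fone$, and let $a^1,\ldots,a^K\in\R^n$ be admissible for $f$. Consider the design formed by the $K$ steps $u=a^\kappa$.
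\begin{enumerate}
\item If a network $\tilde f$ in $\Fone$ agrees with $f$ at a node $i$, then $F_i=\tilde F_i$.
\item If $f$ is in $\Ftwo$ and all the sinks are measured, the design identifies $f$.
\end{enumerate}
In particular, when the sinks are measured, each network in $\Ftwo$ is identified by almost every choice of $m$ steps, and one choice of $3m$ steps identifies all of them.
\end{theorem}

The difficulty is that $P_i$ depends on the competitor $\tilde f$, which ranges over an infinite-dimensional space and may be chosen after the design. The next lemma resolves this. It is valid for every digraph.

\begin{lemma}[Finite test]\label{lemma:test}
Let $f$ and $\tilde f$ be networks in $\Fone$ with $\nu_i<\infty$. Let
$$
\Pi=\sum_{\gamma\in\Gamma_i}c(\gamma)\Pi_\gamma,
$$
where the $\Pi_\gamma$ are polynomials in $N$ variables with rational coefficients. If $\Pi$ is not the zero polynomial and $\theta^1,\ldots,\theta^K\in\R^N$ are admissible for $f$, then $\Pi(\theta^\kappa)\ne0$ for some $\kappa$.
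\end{lemma}

\begin{proof}
\textbf{1) Reduction to $3m$ numbers.}
For each integer $w\ge0$, let $W_w$ be the space of vectors $v\in\R^n$ such that
$$
e_h^TA^{r-1}v=0\quad\text{for all } h\in\V,\ r\ge1 \text{ with } w+r<\nu_h .
$$
These spaces increase with $w$. They are defined by linear equations over the field $\Q(A)$ generated by the entries of $A$. We have
\begin{equation}\label{eq:membership}
d_{j,k}\in W_k,\qquad g_{j,k}\in W_{\nu_j+k}\quad\text{if }\nu_j<\infty .
\end{equation}
Indeed, if $e_h^TA^{r-1}d_{j,k}\ne0$, the link $(j,k,r)$ is a chain ending at $h$, so $\nu_h\le k+r$. If $e_h^TA^{r-1}g_{j,k}\ne0$, appending this link to a minimal chain ending at $j$ gives $\nu_h\le\nu_j+k+r$.

For each $j$, choose a basis of $S_j\cap W_0$, extend it to a basis of $S_j\cap W_1$, and so on, always using vectors with entries in $\Q(A)$. A vector added at the stage $S_j\cap W_w$ is said to have \emph{level} $w$. Over all $j$ and all levels, at most $\sum_j\dim S_j=m$ vectors are chosen. To each vector of level $w\ge1$ chosen for $j$, we attach two numbers, which are well defined by \eqref{eq:membership}:
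\begin{itemize}
\item $\lambda$, its coefficient in the expansion of $d_{j,w}$;
\item $\mu$, its coefficient in the expansion of $g_{j,w-\nu_j}$ if $w>\nu_j$, and $\mu=0$ otherwise.
\end{itemize}
There are at most $m$ numbers of each kind. The numbers $\mu$ belong to $\Q(f)$, since both $g_{j,k}$ and the basis vectors have entries in this field. Let $\mathbb K$ be the field generated by the entries of $A$ and the numbers $\mu$. Then $\mathbb K\subseteq\Q(f)$. Since $A$ has at most $m$ nonzero entries, $\mathbb K$ has transcendence degree at most $2m$ over $\Q$.

Now let $\gamma$ be minimal. By \eqref{eq:tight}, each factor in \eqref{eq:coefficient} has the form $e_h^TA^{r-1}v$, where $w+r=\nu_h$ and $v$ is $d_{j,w}$ or $g_{j,w-\nu_j}$. The functional $e_h^TA^{r-1}$ vanishes on $W_{w-1}$, so the factor involves only the coordinates of $v$ of level $w$. The first factor is therefore a $\Q(A)$-linear combination of the numbers $\lambda$, and all the other factors belong to $\mathbb K$. Hence every coefficient of $\Pi$ is a $\mathbb K$-linear combination of the numbers $\lambda$.

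\textbf{2) Count of transcendence degrees.}
Since $\Pi\ne0$, one of the numbers $\lambda$, say $\lambda_*$, is nonzero. Let $\mathbb K_0=\Q(f)$ in case (A1) and $\mathbb K_0=\Q$ in case (A2). Let $\mathbb L$ be the field generated by $\mathbb K_0$, $\mathbb K$ and the ratios $\lambda/\lambda_*$. It contains the coefficients of $\Pi/\lambda_*$. Its transcendence degree over $\mathbb K_0$ is at most $m-1$ in case (A1) and at most $3m-1$ in case (A2), hence at most $K-1$.

Suppose that $\Pi(\theta^\kappa)=0$ for all $\kappa$. Then the $N$ entries of each $\theta^\kappa$ are algebraically dependent over $\mathbb L$. The transcendence degree of $\mathbb L(\theta^1,\ldots,\theta^K)$ over $\mathbb K_0$ is thus at most
$$
K-1+K(N-1)=KN-1 .
$$
This contradicts the independence of the $KN$ entries over $\mathbb K_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dag}]
Suppose that $\nu_i<\infty$, and let $\gamma\in\Gamma_i$. Each factor in \eqref{eq:coefficient} is nonzero, so $\G$ has a walk of length $r_\ell\ge1$ from $j_\ell$ to $j_{\ell+1}$. The nodes $j_0,\ldots,j_L$ are thus distinct and follow any fixed topological ordering of $\G$. Consequently, the monomial $a^\gamma$ determines the sequence of pairs $(j_\ell,k_\ell)$, and \eqref{eq:tight} then determines the $r_\ell$. Different chains of $\Gamma_i$ have different monomials, so $P_i\ne0$. By Lemma~\ref{lemma:test}, $P_i(a^\kappa)\ne0$ for some $\kappa$. By Lemma~\ref{lemma:expansion}, the two responses to the step $a^\kappa$ differ at node $i$ in the coefficient of $t^{\nu_i}$.

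Agreement at $i$ therefore forces $\nu_i=\infty$, and part 1) follows from Proposition~\ref{prop:chains}. For part 2), every node of a DAG has a path to a sink. If $\tilde f\ne f$, Proposition~\ref{prop:chains} gives a sink $i$ with $\nu_i<\infty$, and the networks do not agree there.
\end{proof}

There is no such finite version for free responses. With $u=0$ the state of a source is constant, so finitely many initial conditions involve only finitely many values of its outgoing functions.

\section{Identifiability of general digraphs}\label{sec:general}

Cycles create obstructions for both types of experiments used in \cite{source}. In the next two examples, nodes $1$ and $2$ form a cycle, both have an edge to node $3$, and $\M=\{3\}$.

\begin{example}[Free responses]\label{ex:free}
Let $f_{3,1}(z)=f_{3,2}(z)=z^4$, $f_{1,2}(z)=cz^3$ and $f_{2,1}(z)=-cz^3$, with $c\ne0$. This network is in $\Ftwo$. For $u=0$, the quantity $x_1^4+x_2^4$ is conserved, so
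$$
x_3(t)=x_3(0)+\bigl(x_1(0)^4+x_2(0)^4\bigr)t
$$
does not depend on $c$. The statement on zero inputs in \cite[Theorem~2]{source} thus does not extend to graphs with cycles.
\end{example}

\begin{example}[Steps]\label{ex:steps}
Let $f_{3,1}(z)=f_{3,2}(z)=z^2$, $f_{1,2}(z)=cz$ and $f_{2,1}(z)=-cz$, with $c\ne0$. A step $u=a$ applied from rest gives
$$
x_1^2+x_2^2=(a_1^2+a_2^2)\,\frac{2-2\cos ct}{c^2},
$$
so no step distinguishes $c$ from $-c$. The ramp $u=(1,2t,0)^T$ does, since it gives
$$
x_1^2+x_2^2=t^2+\Bigl(1-\frac c3-\frac{c^2}{12}\Bigr)t^4+O(t^5).
$$
Hence part 1) of Theorem~\ref{th:dag} fails on this graph. Changing the sign of $c$ transposes $A$, and transposition is also behind the failure of steps in \cite{sontag2009}.
\end{example}

Adding one ramp to each step removes every obstruction.

\begin{theorem}[General digraphs]\label{th:general}
A digraph $\G$ with $m$ edges, possibly with cycles and self-loops, is identifiable in $\Ftwo$ if and only if {\rm (R)} holds. Moreover, let $f$ be a network in $\Fone$, let $(a^1,b^1),\ldots,(a^K,b^K)\in\R^{2n}$ be admissible for $f$, and consider the design formed by the $2K$ inputs
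\begin{equation}\label{eq:design}
u=a^\kappa\quad\text{and}\quad u=a^\kappa+2b^\kappa t,\qquad \kappa=1,\ldots,K .
\end{equation}
\begin{enumerate}
\item If a network $\tilde f$ in $\Fone$ agrees with $f$ at a node $i$, then $F_i=\tilde F_i$.
\item If $f$ is in $\Ftwo$ and {\rm (R)} holds, the design identifies $f$.
\end{enumerate}
In particular, under {\rm (R)}, each network in $\Ftwo$ is identified by almost every design \eqref{eq:design} with $2m$ inputs, and one design with $6m$ inputs identifies all of them.
\end{theorem}

In the presence of cycles, many minimal chains can share a monomial, and $P_i$ can vanish identically. We first show that a suitably chosen monomial is shared by at most two chains. Order the monomials in $a$ lexicographically. Call $\gamma\in\Gamma_i$ \emph{leading} if $a^\gamma$ is the largest monomial of a chain in $\Gamma_i$.

\begin{lemma}[Leading chains]\label{lemma:leading}
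If $\nu_i<\infty$, then $\Gamma_i$ contains one or two leading chains. If there are two, they can be labeled $\gamma$ and $\gamma'$ so that $\gamma'$ is obtained from $\gamma$ by replacing its first two links $(j_0,k_0,r_0),(j_1,k_1,r_1)$ with
\begin{itemize}
\item[(a)] two links $(j_1,k_1,r_0'),(j_0,k_0,r_1')$, if $j_0\ne j_1$;
\item[(b)] one link $(j_0,k_0+k_1,r_0')$, if $j_0=j_1$.
\end{itemize}
\end{lemma}

\begin{proof}
The lexicographic order is preserved by multiplication, so the heads of a leading chain are leading. By \eqref{eq:tight}, the nodes $j_1,\ldots,j_{L+1}$ of a minimal chain have strictly increasing values of $\nu$. In particular they are distinct, although $j_0$ may coincide with one of them.

Let $\gamma$ be a leading chain with the largest number of links, and let $\gamma'$ be another leading chain, whose data carry a prime. The sets $\{j_1,\ldots,j_{L+1}\}$ and $\{j'_1,\ldots,j'_{L'+1}\}$ both contain $i$. Let $h=j_s=j'_{s'}$, with $s,s'\ge1$, be their common node with the smallest value of $\nu$. The two heads ending at $h$ are leading, so
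\begin{equation}\label{eq:heads}
\prod_{\ell=0}^{s-1}a_{j_\ell}^{k_\ell}=\prod_{\ell=0}^{s'-1}a_{j'_\ell}^{k'_\ell}.
\end{equation}
The two tails then also have the same monomial. This monomial determines the pairs $(j_\ell,k_\ell)$ of a tail, the values of $\nu$ determine their order, and \eqref{eq:tight} determines the $r_\ell$. Hence the tails are equal. It follows that the heads are different and that $s\ge s'$.

By the choice of $h$, the sets $\{j_1,\ldots,j_{s-1}\}$ and $\{j'_1,\ldots,j'_{s'-1}\}$ are disjoint. By \eqref{eq:heads}, the first is then contained in $\{j_0'\}$ and the second in $\{j_0\}$. Thus $s\le2$. If $s=s'=1$, then \eqref{eq:heads} and \eqref{eq:tight} make the heads equal, which is excluded. So $s=2$ and $j_0'=j_1$. If $s'=2$, then $j_1'=j_0$, disjointness gives $j_0\ne j_1$, and \eqref{eq:heads} gives (a). If $s'=1$, then \eqref{eq:heads} gives $j_0=j_1$ and (b).

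The chain $\gamma$ determines which case occurs, and \eqref{eq:tight} determines the numbers $r'_\ell$. There is therefore at most one such $\gamma'$.
\end{proof}

\begin{lemma}[No cancellation]\label{lemma:cancellation}
If $\nu_i<\infty$, the polynomials $P_i$ and $Q_i$ are not both zero.
\end{lemma}

\begin{proof}
If there is only one leading chain, its monomial has a nonzero coefficient in $P_i$. Otherwise, let $\gamma$ and $\gamma'$ be as in Lemma~\ref{lemma:leading}. Substitute $b=a_{j_1}e_{j_1}$, so that $\xi_{j_1}=a_{j_1}t(1+t)$ and $\xi_j=a_jt$ for $j\ne j_1$. For every $\eta\in\Gamma_i$ there is then a rational number $\sigma_\eta$ such that
$$
J_\eta=\pi_\eta a^\eta t^{\nu_i}\bigl(1+\sigma_\eta t+O(t^2)\bigr).
$$
The coefficients of $a^\gamma$ in $P_i(a)$ and in $Q_i(a,a_{j_1}e_{j_1})$ are, respectively,
$$
c(\gamma)\pi_\gamma+c(\gamma')\pi_{\gamma'},\qquad
c(\gamma)\pi_\gamma\sigma_\gamma+c(\gamma')\pi_{\gamma'}\sigma_{\gamma'} .
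$$
They cannot both vanish if $\sigma_\gamma\ne\sigma_{\gamma'}$, which we now prove.

Consider a series $Ct^w(1+\sigma t+\cdots)$. Multiplication by $\xi_j^k$ raises $w$ by $k$. It adds $k$ to $\sigma$ if $j=j_1$, and leaves $\sigma$ unchanged otherwise. Integration raises $w$ by one and preserves $\tau=(w+1)\sigma$. For a given $w$, both operations act injectively on $\sigma$. The heads of $\gamma$ and $\gamma'$ that end at $j_2$ have the same weight and are followed by the same tail. It thus suffices to show that the integrals \eqref{eq:J} of these two heads have different values $\tau$ and $\tau'$.

Write $q=k_0$, $p=k_1$, $r=r_0$ and $r'=r_0'$. In case (a), the rules above give
\begin{align*}
\tau&=p\,(p+q+r+1),\\
\tau'&=\frac{p(p+1)}{p+r'+1}\,(p+q+r'+1)\\
&=p\Bigl(p+1+q\,\frac{p+1}{p+r'+1}\Bigr),
\end{align*}
so $\tau'<p(p+q+1)<\tau$. In case (b), they give
\begin{align*}
\tau&=\Bigl(p+\frac{q(q+1)}{q+r+1}\Bigr)(p+q+r+1),\\
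\tau'&=(p+q)(p+q+1),
\end{align*}
so $\tau-\tau'=pr(r+1)/(q+r+1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Suppose that $\nu_i<\infty$. If $P_i\ne0$, we view it as a polynomial in $(a,b)$, and Lemma~\ref{lemma:test} gives $P_i(a^\kappa)\ne0$ for some $\kappa$. By Lemma~\ref{lemma:expansion}, this is the coefficient of $t^{\nu_i}$ in $\delta_i$ for the step $a^\kappa$.

If $P_i=0$, then $Q_i\ne0$ by Lemma~\ref{lemma:cancellation}, and Lemma~\ref{lemma:test} gives $Q_i(a^\kappa,b^\kappa)\ne0$ for some $\kappa$. By Lemma~\ref{lemma:expansion}, the coefficient of $t^{\nu_i+1}$ in $\delta_i$ is $R_i(a^\kappa)$ for the step and $R_i(a^\kappa)+Q_i(a^\kappa,b^\kappa)$ for the ramp. These two numbers are not both zero.

In either case, some input of the design gives $\delta_i$ a nonzero Taylor coefficient of order at most $\nu_i+1$. Agreement at $i$ therefore forces $\nu_i=\infty$, and part 1) follows from Proposition~\ref{prop:chains}. If $f$ is in $\Ftwo$, (R) holds and $\tilde f\ne f$, the same proposition gives a measured node with $\nu_i<\infty$. This proves part 2). Since admissible vectors exist, (R) is sufficient for identifiability.

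Conversely, suppose that $(h,j)\in\E$ and that $h$ has no path to $\M$. The equations of the nodes that have a path to $\M$ form a closed subsystem of \eqref{eq:model}, in which $f_{h,j}$ does not appear. Replacing $f_{h,j}$ by $2f_{h,j}$ gives a different network in $\Ftwo$ with the same $F_i$ for all $i\in\M$.
\end{proof}

The design \eqref{eq:design} depends on the graph only through $n$ and $m$. This allows the edges to be unknown as well.

\begin{corollary}[Unknown topology]\label{cor:topology}
Let $f$ be a network in $\Ftwo$ on a digraph that has at most $m$ edges and satisfies {\rm (R)}. Consider a design \eqref{eq:design} whose vectors satisfy Definition~\ref{def:admissible} with $\min(2m,n^2)$ in place of $m$. Let $\tilde f$ be a network in $\Fone$ on any digraph with the same nodes and at most $m$ edges. If $\tilde f$ agrees with $f$ at all the measured nodes, then $\tilde f_{i,j}=f_{i,j}$ for all $i,j\in\V$.
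\end{corollary}

\begin{proof}
Both networks are in $\Fone$ on the union of the two digraphs, which has at most $\min(2m,n^2)$ edges. The proof of Theorem~\ref{th:general}, applied to this union, gives $\nu_i=\infty$ for all $i\in\M$. Suppose that $f_{h,j}\ne\tilde f_{h,j}$. By Proposition~\ref{prop:chains}, $h$ has no path to $\M$ in the digraph of $f$. By (R), $h$ then has neither an incoming nor an outgoing edge in that digraph, and it is not measured. Such nodes are excluded by the convention stated next, so we have a contradiction.
\end{proof}

Corollary~\ref{cor:topology} needs one restriction beyond (R) as stated for a known graph: there, (R) is to be read as requiring that \emph{every} node have a path to $\M$ in the digraph of $f$. The two readings differ only for isolated unmeasured nodes, so they coincide for weakly connected digraphs, which is the setting of \cite{source}. Without this restriction, a competitor could add an edge into such a node and never be detected.

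\section{Lower bounds on the number of experiments}\label{sec:lower}

We first show that the linear growth in $m$ is unavoidable for steps ($\rho=1$ below) and ramps ($\rho=2$), on sparse graphs as well as on dense ones.

\begin{proposition}[Stars and layered graphs]\label{prop:lower}
Consider a design of $K$ polynomial inputs of degree less than $\rho$.
\begin{enumerate}
\item Let $\G$ consist of $m$ sources, each with an edge to one common sink. If $\rho K<m$, every network in $\Ftwo$ agrees at all the nodes with another network in $\Ftwo$.
\item Let $\G$ consist of $q$ sources, $q$ intermediate nodes and one sink, with all the $m=q^2+q$ edges between consecutive layers. If $\rho K<q^2$, there are two different networks in $\Ftwo$ that agree at the sink.
\end{enumerate}
\end{proposition}

\begin{proof}
Denote the sink by $o$. For each input, $U_j=I[u_j]$ is a polynomial of degree at most $\rho$ with no constant term, and $x_j=U_j$ at every source.

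1) Requiring $\sum_jc_jU_j=0$ for the $K$ inputs, with the sum taken over the sources, imposes at most $\rho K<m$ homogeneous linear equations on $c\in\R^m$. Take a nonzero solution and set $\tilde f_{o,j}(z)=f_{o,j}(z)+c_jz$.

2) Let $j$ range over the sources and $h$ over the intermediate nodes. Define two networks by
$$
f^\pm_{o,h}(z)=z^2,\qquad f^\pm_{h,j}(z)=z^2\pm\psi_{h,j}(z),
$$
with $\psi_{h,j}\in\operatorname{span}\{z^3,\ldots,z^N\}$. Then $x_h^\pm=B_h\pm C_h$, where
$$
B_h=U_h+\sum_jI[U_j^2],\qquad C_h=\sum_jI[\psi_{h,j}(U_j)] .
$$
Hence $\dot x_o^+-\dot x_o^-=4\sum_hB_hC_h$. This polynomial has degree at most $\rho(N+2)+2$ and is linear in $\psi$. Its vanishing for the $K$ inputs imposes at most $K(\rho(N+2)+3)$ homogeneous linear equations on $q^2(N-2)$ unknowns. For large $N$ there is a nonzero solution.
\end{proof}

A lower bound for every graph is available for methods that, like those of \cite{source}, work with derivatives of the outputs at $t=0$. It applies when the number of derivatives used exceeds the order of the recovered coefficients by a bounded amount.

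\begin{definition}[Bounded lag]
A design of $C^\infty$ inputs identifies $f$ with bounded lag if there is an integer $\Lambda\ge0$ such that the following holds for all $N\ge1$ and all networks $\tilde f$ in $\Fone$. If $x_i-\tilde x_i=O(t^{N+\Lambda+1})$ for every $i\in\M$ and every input of the design, then $f_{h,j}-\tilde f_{h,j}=O(z^{N+1})$ for every edge.
\end{definition}

\begin{theorem}[Number of experiments]\label{th:lower}
Assume {\rm (R)}, and let $f$ be a network in $\Ftwo$. The design of Theorem~\ref{th:general}, and that of Theorem~\ref{th:dag} if $\G$ is a DAG, identify $f$ with bounded lag. Every design of $C^\infty$ inputs with this property has at least $m/|\M|$ inputs. In particular, if $\G$ is a DAG and $|\M|=1$, the least number of inputs that identify $f$ with bounded lag is exactly $m$.
\end{theorem}

\begin{proof}
Suppose that $f$ and $\tilde f$ differ in a Taylor coefficient of order at most $N$. Proposition~\ref{prop:chains} gives $i\in\M$ with $\nu_i\le N+1+(n-1)\omega$. The proofs of Theorems~\ref{th:dag} and~\ref{th:general} then give an input for which $\delta_i$ has a nonzero coefficient of order at most $\nu_i+1$. So we can take $\Lambda=2+(n-1)\omega$.

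Now consider $K$ smooth inputs with $K|\M|<m$, and any $\Lambda\ge0$. Choose an integer $D$ with $mD>K|\M|(D+\Lambda)$. Then choose an integer $M\ge\max(D+\Lambda,\omega)$, and put $N=M+D$. Let $\tilde f=f-\psi$, where
$$
\psi_{h,j}\in\operatorname{span}\{z^{M+1},\ldots,z^{N}\},\qquad (h,j)\in\E .
$$
These perturbations form a space of dimension $mD$, and $\tilde f$ remains in $\Ftwo$.

For each input, $x$ and $\tilde x$ are $O(t)$, so \eqref{eq:delta} and Gronwall's inequality give $\delta=O(t^{M+2})$. By Taylor's formula,
$$
\dot\delta=\sum_jf_j'(x_j)\delta_j+\sum_j\psi_j(x_j)+O(t^{2M+2}).
$$
Let $\zeta$ solve this equation without the remainder, with $\zeta(0)=0$. Then $\zeta$ is smooth and linear in $\psi$, and
$$
\zeta=O(t^{M+2}),\qquad \delta-\zeta=O(t^{2M+3}).
$$
Requiring $\zeta_i=O(t^{N+\Lambda+1})$ for all $i\in\M$ and all the inputs imposes at most $K|\M|(D+\Lambda)<mD$ homogeneous linear equations on $\psi$. Take a nonzero solution. Since $2M+3\ge N+\Lambda+1$, we get $\delta_i=O(t^{N+\Lambda+1})$ for all $i\in\M$ and all the inputs, while $f-\tilde f$ is not $O(z^{N+1})$. Hence no $\Lambda$ has the required property.
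\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

For fully excited continuous-time networks with edge functions in $\Ftwo$, we characterized identifiability on every digraph. We also showed that, whenever identification is possible, $O(m)$ steps and ramps applied from rest achieve it with exact measurements. They can be fixed in advance for the whole class, and steps alone suffice on DAGs. The linear order cannot be improved in general for such inputs.

Several questions remain. Example~\ref{ex:steps} uses linear edges, and we do not know whether steps alone suffice on every digraph satisfying (R) when all the edges are nonlinear. The best constants in the bounds $2m$, $3m$ and $6m$ are unknown, as is the exact saving obtained from several sensors. Our results concern uniqueness, and they give neither a numerical method nor a bound on the effect of noise. Finally, the proofs use that every state is of first order in $t$ with a freely chosen slope, so partial excitation, studied in discrete time in \cite{vizuete2024partial}, will need further ideas.

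\appendix[Proof of Lemma~\ref{lemma:expansion}]

The solutions $x$ and $\tilde x$ are analytic near $t=0$ and vanish at $0$, so we can compute with their Taylor series in $t$. Set
$$
H_{j,k}=\int_0^1\bigl(sx_j+(1-s)\tilde x_j\bigr)^k\,ds=O(t^k).
$$
Equation \eqref{eq:delta} reads $\delta=I[A\delta+v]$, with
$$
v=\sum_j\sum_{k\ge1}\bigl(g_{j,k}H_{j,k}\delta_j+d_{j,k}\tilde x_j^k\bigr).
$$
Hence $\delta=\sum_{r\ge1}A^{r-1}I^r[v]$, that is,
\begin{multline*}
\delta_i=\sum_j\sum_{k,r\ge1}\Bigl(\bigl(e_i^TA^{r-1}d_{j,k}\bigr)I^r[\tilde x_j^k]\\
+\bigl(e_i^TA^{r-1}g_{j,k}\bigr)I^r[H_{j,k}\delta_j]\Bigr).
\end{multline*}
We substitute this identity repeatedly for the $\delta_j$ on its right-hand side. Each substitution raises the order in $t$ of the remainder by at least two, and only finitely many terms contribute to each power of $t$. We obtain the identity of formal power series
\begin{equation}\label{eq:series}
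\delta_i=\sum_{\gamma}c(\gamma)\hat J_\gamma,
\end{equation}
where $\gamma$ runs over all the chains ending at $i$. Here $\hat J_\gamma$ is given by \eqref{eq:J} with $\tilde x_{j_0}^{k_0}$ in place of $\xi_{j_0}^{k_0}$, and with $H_{j_\ell,k_\ell}$ in place of $\xi_{j_\ell}^{k_\ell}$ for $\ell\ge1$.

Let $\tilde A=(\tilde f'_{i,j}(0))_{i,j}$. Differentiating \eqref{eq:model} at $t=0$ gives
\begin{align*}
x&=\xi+\tfrac12Aa\,t^2+O(t^3),\\
\tilde x&=\xi+\tfrac12\tilde Aa\,t^2+O(t^3).
\end{align*}
So each of $\tilde x_j^k$ and $H_{j,k}$ has the form $\xi_j^k+\beta(a)t^{k+1}+O(t^{k+2})$, with a coefficient $\beta(a)$ that does not depend on $b$. The expression \eqref{eq:J} is linear in each of its factors, and the lowest term $a_j^kt^k$ of each factor does not depend on $b$ either. Therefore
$$
\hat J_\gamma=J_\gamma+\beta_\gamma(a)t^{w(\gamma)+1}+O(t^{w(\gamma)+2}),
$$
with $\beta_\gamma(a)$ independent of $b$.

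In \eqref{eq:series}, no chain has weight below $\nu_i$, and the chains of weight at least $\nu_i+2$ contribute $O(t^{\nu_i+2})$. Comparing with \eqref{eq:PQ}, we obtain the lemma with
$$
R_i(a)=\sum_{\gamma\in\Gamma_i}c(\gamma)\beta_\gamma(a)+\sum_{w(\gamma)=\nu_i+1}c(\gamma)\pi_\gamma a^\gamma,
$$
where the last sum is over chains ending at $i$. \qed

\end{document}
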